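# Unbounded Optimal Growth with a Nonconvex Technology: A Growth Gap under Linear Utility and Locked Growth Rates on Technology Ladders

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies long-run growth rates in a one-sector optimal growth model with a nonconvex, possibly discontinuous technology, under a growth bound that keeps utility finite. With linear utility, an optimal path that neither converges to zero nor reaches a steady state grows at no less than half the discount rate. The bound is sharp, and sustained growth occurs for an open set of technologies. If investment is also reversible, then for all but countably many discount factors the growing paths merge in finite time into finitely many turnpikes. We then consider strictly concave isoelastic utility, reversible investment, and technologies made of scaled copies of finitely many techniques with uniformly diminishing returns. Outside a set of discount factors of Hausdorff dimension zero, the growth rate is locally constant in the discount factor. If the production function is continuous, this rate is also unchanged by small proportional perturbations of the technology.

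*Keywords:* Nonconvex technology; unbounded growth; linear utility; turnpike; growth cycles; devil's staircase.

## 1 Introduction

Two questions are basic to the theory of optimal accumulation: whether an economy grows forever, and how fast. For convex technologies the answers are familiar (Jones and Manuelli, 1990; Rebelo, 1991). With production function $Ax$, discount factor $\delta$, and elasticity of marginal utility $\sigma>0$, the growth rate is $\sigma^{-1}\log(\delta A)$, so it responds to every change in patience or productivity. But economies and firms often expand by adopting ever larger techniques, each with a minimum scale. This paper shows that growth rates obey quite different laws under such nonconvexities.

Work on nonconvex technologies has concentrated on steady states and extinction. Clark (1971) and Majumdar and Mitra (1983) treated S-shaped production functions with linear utility. Dechert and Nishimura (1983) and Mitra and Ray (1984) treated concave utility. Kamihigashi and Roy (2007) allowed discontinuities and gave sufficient conditions for unbounded growth under strictly concave utility. Our starting point is Kamihigashi and Roy (2004), henceforth KR. They proved that if utility is linear and feasible paths are bounded, an optimal path that does not tend to zero arrives at a steady state after finitely many periods. They set unbounded growth aside, expecting it to arise only in knife-edge cases (KR, footnote 6).

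We show that sustained growth under linear utility is in fact robust, and we determine the rates at which it can occur. Let $\rho=\log(1/\delta)$, and suppose that feasible growth rates are bounded away from $\rho$ from below. An optimal path that neither tends to zero nor reaches a steady state grows at a rate of at least $\rho/2$. This requires no curvature assumption and permits irreversible investment.

With reversible investment more is true, for all but countably many $\delta$. Every divergent optimal path joins one of finitely many turnpikes in finite time. If there are $N$ turnpikes, the lower bound rises to $\rho N/(N+1)$, which is sharp for each $N$. If the technology is a *ladder*, so that $f(ax)=af(x)$ for some $a>1$, we identify the exact set of possible growth rates, and it is discrete below $\rho$.

This rigidity is not confined to linear utility. Take any $\sigma>0$, reversible investment, and a ladder with finitely many techniques per rung, each with bounded marginal product and uniformly diminishing returns. We prove that the growth rate is a rational multiple of $\log a$, locally constant in $\delta$, except on a closed set of Hausdorff dimension zero. For continuous ladders, a locked rate survives all small proportional changes in the production function, including those that destroy self-similarity. Some such ladders are arbitrarily close to the linear technology. Thus a small nonconvexity can remove the marginal effects of patience and productivity on growth at almost every discount factor.

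Growth cycles have been obtained in other models, for example by Freeman, Hong, and Peled (1999), Matsuyama (1999), and Boldrin and Levine (2002). To our knowledge, the lower bounds and the locking of optimal growth rates are new. Several of our tools are borrowed. The gain functions are KR's. Monotonicity in the discount factor follows Amir, Mirman, and Perkins (1991). Growth rates on a ladder are rotation numbers in the sense of Rhodes and Thompson (1986). Locking at almost every parameter is known for certain undiscounted chains of atoms (Aubry, 1983) and for certain families of circle maps (Keener, 1980; Veerman, 1989). From that literature we take the idea of covering the unlocked parameters by exponentially short intervals. Here the map is an unknown and generally discontinuous optimal policy, so the estimates must be derived from optimality.

Section 2 sets out the model, and Section 3 collects tools. Section 4 treats linear utility. Section 5 proves locking under strictly concave utility. Section 6 studies the stability and continuity of the growth rate.

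## 2 The Model

Given $x_0\ge0$, the planner solves

$$\max\ \sum_{t=0}^\infty\delta^tu(c_t)\quad\text{s.t.}\quad c_t+x_{t+1}=f(x_t),\quad c_t\ge0,\quad x_{t+1}\ge r(x_t).\tag{2.1}$$

Here $x_t$ is capital, $c_t$ is consumption, and $y_t=f(x_t)$ is output. A stock $x$ is a *steady state* if keeping capital at $x$ forever is optimal from $x$. Superscripts on maps denote iterates, and $\rho=\log(1/\delta)$. The following four assumptions are always in force.

**Assumption 2.1.** $u(c)=c^{1-\sigma}/(1-\sigma)$ for some $\sigma\ge0$, with $u(c)=\log c$ if $\sigma=1$.

**Assumption 2.2.** $f:\mathbb R_+\to\mathbb R_+$ is nondecreasing and upper semicontinuous, and $f(0)=0$.

**Assumption 2.3.** $r$ is nondecreasing and lower semicontinuous, $0\le r\le f$, and $r_+(x)\equiv\lim_{z\downarrow x}r(z)<x$ for $x>0$.

**Assumption 2.4.** There are $B,\Gamma\ge1$ such that $f^t(x)\le B\Gamma^t\max\{x,1\}$ for all $x$ and $t$. The discount factor lies in $I\equiv\{\delta\in(0,1)\mid\delta\Gamma^{1-\sigma}<1\}$.

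KR's model has $\sigma=0$ and $\Gamma=1$.

The feasible capital paths form a compact set in the product topology. Each term of the objective is upper semicontinuous, and the terms are bounded above by a summable sequence. Hence optimal paths exist and form a compact set, and the Bellman equation holds. The $n$-period objectives, augmented by the tails of the bounding sequence, decrease to the objective in (2.1). By compactness, the $n$-period values therefore converge to the infinite-horizon value.

When investment is reversible ($r=0$), only initial output matters, and we allow it to be any $y>0$. Let $V_\delta(y)$ be the value and $K_\delta(y)$ the set of optimal choices of $x_1$:

$$V_\delta(y)=\max_{0\le x\le y}\{u(y-x)+W_\delta(x)\},\qquad W_\delta(x)=\delta V_\delta(f(x)).\tag{2.2}$$

The subscript is dropped when $\delta$ is fixed.

We call $f$ a *ladder* with ratio $a>1$ if $f(ax)=af(x)$ for all $x$, and $f(\bar x)>\bar x$ for some $\bar x$. Its shape on a *rung* $[a^k,a^{k+1})$ is otherwise unrestricted. A ladder satisfies $f(x)\ge mx$ with $m=f(1)/a>0$.

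On a ladder with $r=0$, multiplying an optimal path by an integer power of $a$ gives another optimal path. From output $y$ one can hold a stock $a^k\bar x\in(y/(2a),y/2]$ forever. This yields

$$c_t\ge\mu y\quad\text{for all }t,\tag{2.3}$$

where $\mu>0$ is independent of $y$. In particular, $V$ is finite on $(0,\infty)$.

## 3 Useful Properties

### 3.1 Comparing Discount Factors

In this subsection $r=0$, and $V_\delta$ is finite on $(0,\infty)$ for each $\delta\in I$. Finiteness is automatic if $\sigma<1$ or $f$ is a ladder. Let $Y=[0,\infty)$ if $\sigma<1$, and $Y=(0,\infty)$ otherwise. Then $f$ maps $Y$ into $Y$, and optimal choices from $Y$ lie in $Y$.

**Lemma 3.1.** *If $\delta\le\delta'$ in $I$ and $x'<x$ in $Y$, then*

$$W_{\delta'}(x)-W_{\delta'}(x')\ge(\delta'/\delta)[W_\delta(x)-W_\delta(x')]\ge0.\tag{3.1}$$

*Proof.* Since $V_\delta$ and $f$ are nondecreasing, it suffices to show that $V_{\delta'}-V_\delta$ is nondecreasing on $Y$. We prove this for finite horizons and pass to the limit. With one period, both values equal $u$.

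Suppose the claim holds with $n$ periods. Then (3.1) holds for the continuation values in the $(n+1)$-period problem. In that problem let $y'<y$, let $z$ be optimal for $(\delta,y)$, and let $z'$ be optimal for $(\delta',y')$. Use $\max\{z,z'\}$ at $(\delta',y)$ and $\min\{z,z'\}$ at $(\delta,y')$. Both choices are feasible. Their payoffs sum to at least $V_\delta(y)+V_{\delta'}(y')$, by concavity of $u$ if $z\le z'$, and by (3.1) if $z>z'$. This proves the claim with $n+1$ periods. □

Part (ii) of the next lemma measures how much lost output an increase in patience can offset.

**Lemma 3.2.** *Let $x\in K_\delta(y)$ and $x'\in K_{\delta'}(y')$. Then $x'\ge x$ in each of the following cases:*

*(i) $\delta'>\delta$ and $y'\ge y$;*

*(ii) $\sigma>0$, $\delta'\ge\delta$, and $y'-x>(\delta/\delta')^{1/\sigma}(y-x)$.*

*Proof.* Suppose $x'<x$. In both cases $x\le y'$, so optimality and (3.1) give

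$$u(y'-x')-u(y'-x)\ge W_{\delta'}(x)-W_{\delta'}(x')\ge\frac{\delta'}{\delta}[u(y-x')-u(y-x)].\tag{3.2}$$

In case (i) this contradicts concavity, since the bracket is positive. In case (ii) we have $y'-z>(\delta/\delta')^{1/\sigma}(y-z)$ for all $z<x$. Thus $u'(y'-z)<(\delta'/\delta)u'(y-z)$, and integrating over $(x',x)$ contradicts (3.2). □

Let $K_-(y)=\min K(y)$ and $K_+(y)=\max K(y)$. Both are nondecreasing. For $\sigma>0$ this follows from Lemma 3.2(ii) with $\delta'=\delta$. For $\sigma=0$ it holds because $K(y)$ is the set of maximizers on $[0,y]$ of the fixed function $W(x)-x$.

Call $\delta$ *regular* if the optimal path from every rational $y>0$ is unique.

**Lemma 3.3.** *All but countably many $\delta\in I$ are regular.*

*Proof.* Fix $y$ and $t$. By Lemma 3.2(i) and induction, if $\delta<\delta'$, no value of $x_t$ on a $\delta$-optimal path from $y$ exceeds any value of $x_t$ on a $\delta'$-optimal path from $y$. So $x_t$ is nonunique for at most countably many $\delta$. Take the union over $t$ and rational $y$. □

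### 3.2 Growth Factors

The following lemma is the classical construction of the rotation number, in multiplicative form.

**Lemma 3.4.** *Let $T:(0,\infty)\to(0,\infty)$ be nondecreasing with $T(ay)=aT(y)$. There is $G=G(T)>0$ such that for all $t\ge1$ and $y>0$,*

$$\inf_z\frac{T^t(z)}{z}\le G^t\le\sup_z\frac{T^t(z)}{z},\qquad a^{-1}G^t\le\frac{T^t(y)}{y}\le aG^t.\tag{3.3}$$

*If $T^q(y)\ge a^py$ for some $y$ and integers $p$ and $q\ge1$, then $G\ge a^{p/q}$. The same holds with both inequalities reversed.*

*Proof.* Let $s_t$ and $S_t$ be the infimum and supremum in (3.3). If $y\le z\le ay$, then $T^t(y)\le T^t(z)\le aT^t(y)$. Hence $0<s_t\le S_t\le as_t<\infty$. The sequence $S_t$ is submultiplicative and $s_t$ is supermultiplicative. So $\inf_tS_t^{1/t}=\sup_ts_t^{1/t}$, and this number satisfies (3.3). Finally, $T^q(y)\ge a^py$ implies $T^{nq}(y)\ge a^{np}y$ for all $n$. The reverse case is symmetric. □

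For a ladder, we always take $\Gamma=G(f)\ge1$ and $B=a$ in Assumption 2.4. Then $y_{t+k}\le a\Gamma^ky_t$ on every feasible path.

## 4 Linear Utility: The Growth Gap

In this section $\sigma=0$. Let $v(x)$ be the value of (2.1) and $F(x)=[r(x),f(x)]$. Let $\lambda(x)=\delta v(x)-x$ be KR's total gain function. Along an optimal path,

$$v(x_t)=f(x_t)+\lambda(x_{t+1}),\qquad\lambda(x_{t+1})=\max_{z\in F(x_t)}\lambda(z).\tag{4.1}$$

Assumption 2.4 gives

$$0\le v(x)\le B\Gamma\max\{x,1\}/(1-\delta\Gamma).\tag{4.2}$$

Our first result shows that allowing unbounded paths adds one type of behavior to those found by KR, namely fast growth.

**Proposition 4.1.** *Every optimal path satisfies at least one of the following:*

*(i) $x_t\to0$;*

*(ii) some $x_t$ is a steady state;*

*(iii) there is $C>0$ such that $x_t\ge Ce^{\rho t/2}$ for large $t$.*

*If $r=0$, then (ii) or (iii) holds.*

*Proof.* If $\lambda(x_{t+1})\le\lambda(x_t)$, then (4.1) gives $f(x_t)-x_t\ge(1-\delta)v(x_t)\ge0$. Staying at $x_t$ is then feasible and optimal. So if (ii) fails, $\lambda(x_t)$ is strictly increasing, and (4.1) implies

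$$x_{t+2}\notin F(x_t)\quad\text{for all }t.\tag{4.3}$$

Suppose the path is strictly decreasing. Then (4.3) forces $x_{t+2}<r(x_t)$, which is impossible if $r=0$. In general the limit $x^*$ satisfies $x^*\le r_+(x^*)$, so $x^*=0$.

Otherwise $x_{t+1}\ge x_t$ for some $t$. Then $x_{t+2}\ge r(x_{t+1})\ge r(x_t)$, so (4.3) gives $x_{t+2}>f(x_t)\ge x_{t+1}$. By induction this holds at all later dates, and at each of them

$$\delta v(x_{t+2})=x_{t+2}+\lambda(x_{t+2})>f(x_t)+\lambda(x_{t+1})=v(x_t).$$

Thus $v(x_t)$ is eventually at least a positive multiple of $\delta^{-t/2}$. Now (iii) follows from (4.2). □

From here on $r=0$. Two divergent optimal paths are *equivalent* if $x_{t+k}=x'_{s+k}$ for some $t,s$ and all $k\ge0$. A *turnpike* is an equivalence class of divergent optimal paths, from any initial outputs.

**Proposition 4.2.** *Let $\delta$ be regular. Then every optimal path is eventually constant or diverges to infinity. The number $N$ of turnpikes is at most $\log\Gamma/(\rho-\log\Gamma)$. For each divergent optimal path there is $C>0$ such that*

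$$x_t\ge C\exp\Big(\frac{N}{N+1}\rho t\Big)\quad\text{for large }t.\tag{4.4}$$

The proof is in Subsection 4.1. The next result shows that the bounds on growth rates are sharp and that sustained growth is robust.

**Proposition 4.3.** *Let $b>1$, let $p\ge0$ be an integer, and suppose $b^p<1/\delta<A<b^{p+1}$. Let $f(x)=Ab^k$ for $b^k\le x<b^{k+1}$, $k\in\mathbb Z$.*

*(i) The unique optimal path from $y\in[b^k,b^{k+1})$ is $x_{t+1}=b^{k+pt}$. Hence $\delta$ is regular and $N=p$.*

*(ii) There is $\eta>1$ with the following property. If $\tilde f$ satisfies Assumption 2.2 and $\eta^{-1}f(x/\eta)\le\tilde f(x)\le\eta f(\eta x)$ for all $x$, then every optimal path for $\tilde f$ from $y>0$ satisfies $t^{-1}\log x_t\to p\log b$.*

The proof is in Subsection 4.2. For $N=p\ge1$, the rate $p\log b$ can be any number strictly between $\rho N/(N+1)$ and $\rho$. The neighborhood in (ii) contains strictly increasing functions that are smooth on $(0,\infty)$ and not self-similar.

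**Remark 4.1.** Regularity cannot be omitted from Proposition 4.2. If $p\ge1$ and $A=1/\delta$ in the example, every feasible path through powers of $b$ is optimal, however slowly it grows.

On a ladder, the possible growth rates can be listed.

**Proposition 4.4.** *Let $f$ be a ladder with ratio $a$, and let $\delta$ be regular. Either every optimal path has $x_1=0$, or there are coprime integers $p\ge0$ and $q\ge1$ with*

$$\frac pq<\frac{\rho}{\log a}<\frac{p+1}{q}\tag{4.5}$$

*such that every optimal path from $y>0$ satisfies $x_{t+q}=a^px_t>0$ for large $t$. Conversely, given $a$ and $\delta$, each such pair $(p,q)$ occurs for some ladder.*

The proof is in Subsection 4.3. The growth rate $(p/q)\log a$ cannot exceed $\log\Gamma$, so (4.5) implies $q<\log a/(\rho-\log\Gamma)$. Thus only finitely many growth rates occur at the regular points of a compact subset of $I$.

### 4.1 Proof of Proposition 4.2

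We have $V(y)=y+M(y)$, where $M(y)=\max_{[0,y]}\lambda\ge0$. Thus $V$ is strictly increasing, and an optimal path with positive output consumes at some date. Define the *consumption interval* $E_t=[x_{t+1},y_t)$.

**Lemma 4.1.** *Let $\delta$ be regular, let $\{x_t\}$ be optimal, and let $y\in E_t$. Then $x_{t+1},x_{t+2},\dots$ is the only optimal capital path from $y$.*

*Proof.* Choose a rational $y'\in(y,y_t)$. The stock $x_{t+1}$ maximizes $\lambda$ on $[0,y_t]$, hence on $[0,y']$ and on $[0,y]$. So the given sequence and every optimal capital path from $y$ are optimal from $y'$. By regularity they coincide. □

There are two consequences. First, if $c_t>0$, the optimal path from $y_{t+1}$ is unique, so it follows $K_-$. Second, if consumption intervals of two optimal paths intersect, the paths coincide after the corresponding dates.

By Proposition 4.1, an optimal path that does not diverge reaches a steady state $x$. If $x=0$, it stays there. If $x>0$, the stationary path has positive consumption. By the first consequence it is the only optimal continuation from $x$. So the path is eventually constant.

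To count turnpikes, we measure consumption intervals by their images under $V$. On $E_t$ we have $V(y)=y+\lambda(x_{t+1})$. Writing $v_t=V(y_t)$, we get $V(E_t)=[\delta v_{t+1},v_t)$. On a logarithmic scale this interval has length

$$\rho-\log(v_{t+1}/v_t).\tag{4.6}$$

Take pairwise inequivalent divergent optimal paths, indexed by $j=1,\dots,n$. After discarding initial segments, we may assume that all follow $K_-$ and that $0<y^1_0\le y^j_0\le y^1_k$ for some $k$. Each path is then nondecreasing, being a divergent orbit of a nondecreasing map. Also $y^1_t\le y^j_t\le y^1_{t+k}$ for all $t$. Since $v^1_{t+1}\le v^1_t/\delta$, it follows that

$$\log v^j_t=\log v^1_t+O(1).$$

The intervals $E^j_t$ are pairwise disjoint. Indeed, an intersection would make two of the paths equivalent or one of them eventually periodic. Their images under $V$ are therefore disjoint too. For $t<\tau$ these images lie in $[\delta v^1_0,\max_jv^j_\tau]$. Summing (4.6) over $j$ and $t<\tau$ yields

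$$n(\rho\tau-\log v^1_\tau)\le\log v^1_\tau+O(1).$$

By (4.2), $\log x^1_\tau\ge n\rho\tau/(n+1)-O(1)$. Assumption 2.4 now gives $n\rho/(n+1)\le\log\Gamma<\rho$, which is the bound on $N$. Taking $n=N$, with any given divergent path as the first, proves (4.4). □

### 4.2 Proof of Proposition 4.3

Put $h_+=\eta\delta A-1/\eta$, $h_-=\delta A/\eta-\eta$, and $H=1/(1-\delta b^p)$. For $\eta\ge1$ close to one,

$$\eta^2\max\{1/b,\ \delta b^p,\ b^p/A,\ A/b^{p+1}\}<1,\qquad0<\max\{1/b,\delta b^p\}\,h_+<h_-.\tag{4.7}$$

Say that $x$ has *rank* $k$ if $b^k\le\eta x<b^{k+1}$, and give zero the rank $-\infty$. If $x$ has rank at most $k$, then $\tilde f(x)\le\eta Ab^k$, so the next stock has rank at most $k+p$. Thus Assumption 2.4 holds with $\Gamma=b^p$.

Let $\gamma(x)=\delta\tilde f(x)-x$. Since $\delta^tx_t\to0$ geometrically, rearranging the objective as in KR (Lemma 3.2) shows that $\lambda(x_1)$ is the maximum of $\sum_{t\ge0}\delta^t\gamma(x_{t+1})$ over feasible continuations. Hence for $x$ of rank at most $k$,

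$$\gamma(x)\le h_+b^k,\qquad\lambda(x)\le Hh_+b^k.\tag{4.8}$$

For (i), take $\eta=1$. The first bound in (4.8) is then attained only at $x=b^k$. The stated path attains the largest feasible gain at every date, and no other path does. For $p\ge1$, the turnpikes correspond to the residues of $k$ modulo $p$.

For (ii), let $y\ge\eta b^j$ and $x\in K(y)$. The stocks $\eta b^{j+pt}$ form a feasible path with gains at least $h_-b^{j+pt}$. So $\lambda(x)\ge Hh_-b^j$, and $x$ has rank at least $j$ by (4.7) and (4.8).

Suppose $\tilde f(x)<\eta b^{j+p}$. Then $\gamma(x)<\delta\eta b^{j+p}-b^j/\eta<0$, and the next stock has rank at most $j+p$. This gives $\lambda(x)<\delta Hh_+b^{j+p}<Hh_-b^j$, a contradiction. So $\tilde f(x)\ge\eta b^{j+p}$. By induction, $x_{t+1}$ has rank at least $j+pt$. Since ranks rise by at most $p$ per period, (ii) follows. □

### 4.3 Proof of Proposition 4.4

The function $M$ is nondecreasing and satisfies $M(ay)=aM(y)$. If it vanishes at some $y>0$, it vanishes everywhere. Then $x_1=0$ is optimal from every output, and uniquely so by Lemma 4.1. Suppose instead that $M>0$ on $(0,\infty)$. Then optimal stocks are positive, and Lemma 3.4 applies to $T=f\circ K_-$.

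Take an optimal path. If $c_t/y_t\to0$, then $V(y_t)/y_t\to0$, because $y_{t+k}\le a\Gamma^ky_t$ and $\delta\Gamma<1$. This contradicts $V(y)\ge y$. So infinitely many $E_t$ have logarithmic length bounded away from zero. Consequently $E_s$ meets $a^iE_t$ for some $s>t$ and some integer $i$.

By Lemma 4.1, $x_{n+s-t}=a^ix_n$ and $y_{n+1}=T(y_n)$ for $n>t$. Write $i/(s-t)=p/q$ in lowest terms. Then $G(T)=a^{p/q}$, so $p/q$ does not depend on the path, and $p\ge0$ by Proposition 4.2. For $n>t$, the sequence $k\mapsto a^{-kp}y_{n+kq}$ is periodic and is an orbit of the nondecreasing map $a^{-p}T^q$. It is therefore constant. Hence $x_{n+q}=a^px_n$ for large $n$.

Now let $t$ range over $q$ consecutive large dates and $i$ over $\mathbb Z$. The intervals $a^iE_t$ are disjoint. Indeed, if $a^iE_t$ meets $a^jE_s$, Lemma 4.1 implies $(s-t)p/q=i-j$, so $s=t$ and $i=j$. By (4.6), the $q$ intervals $V(E_t)$ have total logarithmic length $q\rho-p\log a$. At least one is nonempty, and $V(ay)=aV(y)$. Therefore

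$$0<q\rho-p\log a\le\log a.$$

If equality held, the half-open intervals $V(a^iE_t)$ would cover $(0,\infty)$, and so would the intervals $a^iE_t$. This cover is locally finite, and $M$ is constant on the closure of each member. Then $M$ would be constant on $(0,\infty)$, contradicting $M(ay)=aM(y)>0$. This proves (4.5).

For the converse, apply Proposition 4.3(i) with $b=a^{1/q}$. □

## 5 Strictly Concave Utility: Locked Growth Rates

In this section and the next, $\sigma>0$, $r=0$, and $f$ is a ladder with ratio $a$. Optimal stocks are positive. For $\sigma\ge1$ this is because $V(0)=-\infty$. For $\sigma<1$, a small investment $x$ costs $O(x)$ in utility and returns at least $\delta u(mx)$.

Lemma 3.4 therefore applies to $T_\pm=f\circ K_\pm$, which we write as $T_{\delta,\pm}$ when needed. Define $\omega_\pm(\delta)$ by $G(T_{\delta,\pm})=a^{\omega_\pm(\delta)}$. Lemma 3.2(i) gives

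$$\omega_-(\delta)\le\omega_+(\delta)\le\omega_-(\delta')\quad\text{for }\delta<\delta'.\tag{5.1}$$

Every optimal output path lies between the orbits of $T_-$ and $T_+$, so

$$a^{t\omega_-(\delta)-1}\le y_t/y_0\le a^{t\omega_+(\delta)+1}.\tag{5.2}$$

Thus, for all but countably many $\delta$, all optimal paths have the same growth rate $\omega_\pm(\delta)\log a$, which may be negative. We say that $\delta$ is *locked* at the rational number $p/q$ if $\omega_-=\omega_+=p/q$ on a neighborhood of $\delta$.

For the linear technology no discount factor is locked, so some curvature is needed. We assume the following for the rest of the paper, except in Corollary 6.1.

**Assumption 5.1.** There are $0<b_0<\dots<b_\ell=ab_0$ and $\kappa,L>0$ such that on each interval $(b_{i-1},b_i)$, $f$ is differentiable, $f'\le L$, and $x^\kappa f'(x)$ is nonincreasing.

We call the points $a^kb_i$ *switch points*, and the open intervals between consecutive switch points *techniques*. The function $f$ may have jumps or kinks at switch points. Step functions and functions with Cobb–Douglas pieces are covered. Smooth S-shaped rungs are not.

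**Proposition 5.1.** *(i) The discount factors in $I$ that are not locked form a relatively closed set of Hausdorff dimension zero, and hence of Lebesgue measure zero.*

*(ii) If $\delta$ is regular and locked at $p/q$, then along every optimal path and for every $t$, the sequence $a^{-np}y_{t+nq}$ converges to a positive limit as $n\to\infty$.*

For almost every discount factor, then, detrended output converges to a cycle, and small changes in patience leave the trend unchanged.

**Remark 5.1.** If $\omega_-(\delta)>0$, then $T_-(y)>y$ for all $y$ by Lemma 3.4. All optimal capital paths are then increasing. At such $\delta$, imposing any $r$ that satisfies Assumption 2.3 leaves the set of optimal paths unchanged.

### 5.1 Proof of Proposition 5.1

We show that when $\omega_-$ is irrational, an optimal path almost repeats itself up to scale. An exponentially small increase in $\delta$ then raises $\omega_-$ at least to a nearby rational number. Fix a compact interval $J\subset I$. Constants below depend only on $f$, $\sigma$, and $J$.

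**Lemma 5.1.** *There are $n_0\in\mathbb N$ and $\beta>0$ such that for $\delta\in J$, an optimal path has $c_t\ge\beta y_t$ whenever $f$ is continuous at $x_{t+1},\dots,x_{t+n_0}$.*

*Proof.* Let $\sigma\ge1$. By scaling, assume $y_t\in[1,a]$. Then $u(c_t)\ge V(1)-\delta V(f(a))$. By (2.3) and Assumption 2.4, the right side is bounded below on $J$. Since $u(0)=-\infty$, this bounds $c_t$ away from zero.

Let $\sigma<1$. Suppose $f$ is continuous at $x_{s+1}$ and $c_{s+1}>0$. Lowering $x_{s+1}$ by a small $\epsilon$ raises $c_s$ by $\epsilon$ and lowers $c_{s+1}$ by at most $L\epsilon$. Optimality requires $u'(c_s)\le\delta Lu'(c_{s+1})$, so $c_{s+1}\le L^{1/\sigma}c_s$. The last inequality also holds if $c_{s+1}=0$. Therefore

$$u(y_t)\le V(y_t)\le u(c_t)\sum_{k=0}^{n_0}L^{k(1-\sigma)/\sigma}+u(y_t)\,a^{1-\sigma}\sum_{k>n_0}(\delta\Gamma^{1-\sigma})^k.$$

Choose $n_0$ so that the last term is at most $u(y_t)/2$ for all $\delta\in J$. The bound follows. □

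For two optimal paths with the same $\delta$, put

$$d_t=\log(x'_t/x_t),\qquad z_t=\log(c'_t/c_t).$$

Suppose $x_t<x'_t$ lie in one technique. Then $e^{d_t}\le a$, and since $y_t\ge mx_t$,

$$0\le y'_t-y_t\le Lx_t(e^{d_t}-1)\le(aL/m)\,d_t\,y_t.\tag{5.3}$$

Suppose also that both paths have positive consumption at $t-1$ and $t$. Varying the stock at date $t$ alone gives the Euler equation $(c_t/c_{t-1})^\sigma=\delta f'(x_t)$, and likewise for the other path. Assumption 5.1 then implies

$$\sigma(z_{t-1}-z_t)=\log f'(x_t)-\log f'(x'_t)\ge\kappa d_t.\tag{5.4}$$

**Lemma 5.2.** *There is $\theta\in(0,1)$ with the following property. Let $\delta\in J$ and $s>k\ge0$. Suppose that for $|t-s|\le k$, two optimal paths have $x_t<x'_t$ in one technique, $c_t\ge\beta y_t$, and $c'_t\ge\beta y'_t$. Then*

$$d_s\le\theta^k\sum_{|t-s|\le k}d_t.$$

*Proof.* Let $s-k\le t<s+k$. We have $c'_t-c_t=(y'_t-y_t)-(x'_{t+1}-x_{t+1})$, where both differences on the right are nonnegative. Using $\log w\le w-1$, (5.3), and $c'_t\ge\beta x'_{t+1}$, we obtain

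$$z_t\le\frac{y'_t-y_t}{\beta y_t}\le\frac{aL}{m\beta}d_t,\qquad-z_t\le\frac{x'_{t+1}-x_{t+1}}{\beta x'_{t+1}}\le\frac{d_{t+1}}{\beta}.$$

Let $S_j=\sum_{|t-s|\le j}d_t$. For $j<k$, summing (5.4) gives

$$\kappa S_j\le\sigma(z_{s-j-1}-z_{s+j})\le C(d_{s-j-1}+d_{s+j+1})=C(S_{j+1}-S_j),$$

where $C=(\sigma/\beta)\max\{aL/m,1\}$. Thus $S_j\le\theta S_{j+1}$ with $\theta=C/(C+\kappa)$. Iterating from $S_0=d_s$ proves the lemma. □

We use a standard property of continued fractions (Khinchin, 1964). An irrational number $\omega$ has infinitely many convergents $p/q>\omega$. For those with large $q$, we have $p-q\omega<1$ and

$$|n\omega-i|>p-q\omega\quad\text{for all integers }i\text{ and }0<n<q.\tag{5.5}$$

**Lemma 5.3.** *There are $C,q_0>0$ and $\zeta\in(0,1)$ with the following property. Suppose $\delta\in J$, $\omega=\omega_-(\delta)$ is irrational, and $p/q>\omega$ satisfies (5.5), $p-q\omega<1$, and $q\ge q_0$. Then $\omega_-(\delta')\ge p/q$ for some $\delta'\in I$ with $\delta<\delta'\le\delta+C\zeta^q$.*

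*Proof.* Let $\{x'_t,y'_t\}$ be the optimal path from $y'_0=1$ that follows $K_-$. We first claim that for integers $i,j$ and dates $t,s\ge1$,

$$i+t\omega<j+s\omega\quad\Longrightarrow\quad a^ix'_t<a^jx'_s.\tag{5.6}$$

This is clear if $s=t$. If $s\ne t$ and $a^ix'_t\ge a^jx'_s$, then $a^iy'_t\ge a^jy'_s$. The last part of Lemma 3.4, applied to $T_-^{|s-t|}$, then gives $i+t\omega\ge j+s\omega$. This proves (5.6).

Define a second optimal path by $x_t=a^{-p}x'_{t+q}$ and $y_t=a^{-p}y'_{t+q}$. Put $\epsilon=p-q\omega$. By (5.5), the closed intervals

$$[i+t\omega-\epsilon,\ i+t\omega],\qquad i\in\mathbb Z,\quad1\le t\le q,$$

are pairwise disjoint. By (5.6), $x_t<x'_t$, and the corresponding intervals $a^i[x_t,x'_t]$ are pairwise disjoint as well. Hence

$$\sum_{t=1}^qd_t\le\log a,$$

and $[x_t,x'_t]$ contains a switch point for at most $\ell$ of these $q$ dates.

There are therefore at least $(q-\ell)/(\ell+1)$ consecutive dates at which $x_t$ and $x'_t$ lie in one technique. Discard the last $n_0$ of them. At the remaining dates Lemma 5.1 applies to both paths. So if $q_0$ is large, Lemma 5.2 applies at some date $s$ with $k\ge q/(3\ell+3)$. It gives $d_s\le\theta^k\log a$. By (5.3) and $c'_s\ge\beta y'_s\ge\beta y_s$, there is a constant $C_1$ such that

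$$y'_s-y_s\le C_1\theta^kc'_s.$$

Set $\delta'=\delta(1-2C_1\theta^k)^{-\sigma}$ and $\zeta=\theta^{1/(3\ell+3)}$. If $q_0$ is large, then $\delta'\in I$ and $0<\delta'-\delta\le C\zeta^q$ for a constant $C$. Moreover,

$$y_s-x'_{s+1}\ge(1-C_1\theta^k)c'_s>(\delta/\delta')^{1/\sigma}(y'_s-x'_{s+1}).$$

Lemma 3.2(ii) gives $T_{\delta',-}(y_s)\ge y'_{s+1}$. Applying Lemma 3.2(i) a further $q-1$ times, we find

$$T_{\delta',-}^q(y_s)\ge y'_{s+q}=a^py_s.$$

Lemma 3.4 now yields $\omega_-(\delta')\ge p/q$. □

We can now prove part (i). Define $\delta_{p/q}=\inf\{\delta\in I\mid\omega_-(\delta)\ge p/q\}$ whenever this set is nonempty. By Lemma 5.3 and (5.1), each $\delta\in J$ with irrational $\omega_-(\delta)$ lies in

$$[\delta_{p/q}-C\zeta^q,\ \delta_{p/q}]$$

for fractions $p/q$ with arbitrarily large $q$. Since $\omega_-$ is bounded on $J$, only $O(q)$ numerators occur for each $q$. For every $\alpha>0$, we have $\sum_{q\ge Q}q\zeta^{\alpha q}\to0$ as $Q\to\infty$. So these discount factors form a set of Hausdorff dimension zero. The same holds on $I$, which is a countable union of compact intervals.

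If $\omega_-(\delta)$ is rational and $\delta$ is not locked, then by (5.1) $\delta$ is an endpoint of the interval on which $\omega_-$ takes that value. There are countably many such points. The locked set is open by definition, so (i) is proved.

For part (ii), compare an optimal path with the optimal path $y'_t=a^{-p}y_{t+q}$. Suppose $y_t<y'_t$ at some date. Lemma 3.2(ii) gives $y_{t+1}\le y'_{t+1}$. If equality holds, then $x_{t+1}=x'_{t+1}$, since the larger stock would otherwise be wasteful. In that case $K(y)=\{x_{t+1}\}$ for rational $y\in(y_t,y'_t)$, and by regularity the two paths coincide from $t+1$ on. Thus $y_s\le y'_s$ for all $s\ge t$. The case $y_t>y'_t$ is symmetric. Hence $a^{-np}y_{t+nq}$ is eventually monotone in $n$, and (5.2) gives a finite positive limit. □

## 6 Stability and Continuity of the Growth Rate

This section considers continuous ladders. The first result shows that a locked rate does not depend on exact self-similarity.

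**Proposition 6.1.** *Let $f$ be continuous and satisfy Assumption 5.1, and let $\delta$ be locked at $p/q$. There is $\epsilon>0$ with the following property. Suppose $|\tilde\delta-\delta|\le\epsilon$, $\tilde f$ satisfies Assumption 2.2, and $|\tilde f-f|\le\epsilon f$. Then along every optimal path for $(\tilde\delta,\tilde f)$ from $y>0$, the ratio $y_t/a^{pt/q}$ is bounded and bounded away from zero.*

The second result describes how the locked intervals fit together when all kinks are convex.

**Proposition 6.2.** *Let $f$ be continuous and satisfy Assumption 5.1, with $f'_-(b)\le f'_+(b)$ at every switch point $b$. Then $\omega_-=\omega_+\equiv\omega$ on $I$. The function $\omega$ is continuous, nondecreasing, and nonconstant, and it takes each rational value in its range on a nondegenerate interval. Moreover,*

$$\delta\inf f'\le a^{\sigma\omega(\delta)}\le\delta\sup f'.\tag{6.1}$$

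Together with Proposition 5.1, this says that the growth rate is a *complete devil's staircase*: it rises continuously, and the whole rise takes place on a null set.

**Example 6.1.** Let $A>1$ and $\alpha\in(0,1)$. Define a ladder by

$$f(x)=A\Big[1+(a-1)\frac{x^\alpha-1}{a^\alpha-1}\Big],\qquad1\le x\le a.$$

It satisfies the hypotheses of Proposition 6.2 with $\kappa=1-\alpha$, and $Aa^{\alpha-1}\le f'\le Aa^{1-\alpha}$. By (6.1), its growth rate differs from $\sigma^{-1}\log(\delta A)$ by at most $(1-\alpha)\sigma^{-1}\log a$. As $\alpha\uparrow1$, both the technology and the growth rate approach those of the linear model. Yet for each $\alpha<1$, the derivative of the growth rate with respect to $\delta$ is zero almost everywhere.

Locking is also typical among all continuous ladders.

**Corollary 6.1.** *Fix $a$ and $\sigma>0$. Consider all pairs $(f,\delta)$ in which $f$ is a continuous ladder with ratio $a$ and $\delta\in I$, with the uniform topology on $[1,a]$ for $f$. On an open dense set of pairs, the optimal growth rate is locally constant and is a rational multiple of $\log a$.*

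Subsection 6.1 proves a limit lemma, from which the three results are then deduced.

### 6.1 Limits of Optimal Paths

**Lemma 6.1.** *Let $f$ be continuous and satisfy Assumption 5.1. Let $\delta_n\to\delta\in I$, and let $f_n$ satisfy Assumption 2.2 with $\sup_{x>0}|f_n(x)/f(x)-1|\to0$. For large $n$, the economy $(\delta_n,f_n)$ satisfies Assumption 2.4 and has a finite value function. If $\{y^n_t\}$ is optimal for it from $y$, then for each $q$, every limit point of $y^n_q$ lies in $[T_-^q(y),T_+^q(y)]$.*

*Proof.* Choose $\Gamma'>\Gamma$ with $\delta(\Gamma')^{1-\sigma}<1$, and then $s$ with $a^2\Gamma^s<(\Gamma')^s$. By (3.3), $af^s(1)<(\Gamma')^s$. By continuity, this remains true for the ladder $(1+\epsilon)f$ when $\epsilon$ is small. Using (3.3) again,

$$G((1+\epsilon)f)<\Gamma'.\tag{6.2}$$

So for large $n$, all paths feasible for $f_n$ from $y$ satisfy $y_t\le a(\Gamma')^ty$. The stationary stocks used in (2.3) still give positive consumption, so the values are finite.

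Any subsequence of the optimal paths has a further subsequence converging coordinatewise to a path feasible for $f$. By Fatou's lemma, the utility of the limit is at least the upper limit of the corresponding values. It remains to show that the lower limit of the values is at least $V_\delta(y)$.

Take an optimal path for $(\delta,f)$. Its consumption is always positive by Lemma 5.1. Follow its stocks through $x_\tau$, and then use the stationary policy of (2.3) from $y_\tau$. For large $n$ this capital path is feasible for $f_n$. As $n\to\infty$, its utility converges to a number no smaller than

$$\sum_{t<\tau}\delta^tu(c_t)+\frac{\delta^\tau u(\mu c_\tau)}{1-\delta}.$$

Since $\delta^\tau u(c_\tau)\to0$, this expression tends to $V_\delta(y)$ as $\tau\to\infty$. The limit path is therefore optimal, and the conclusion follows. □

### 6.2 Proofs of Proposition 6.1 and Corollary 6.1

Choose $\delta_1<\delta<\delta_2$ at which $\omega_\pm=p/q$. By Lemma 5.1, consumption shares are bounded away from zero on $[\delta_1,\delta_2]$. So Lemma 3.2(ii) gives $\eta>1$ such that for all $y$,

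$$T_{\delta,-}(y/\eta)\ge T_{\delta_1,+}(y),\qquad T_{\delta,+}(\eta y)\le T_{\delta_2,-}(y).$$

By (3.3), there are $y$ and $y'$ with $T_{\delta_1,+}^q(y)>a^py/\eta$ and $T_{\delta_2,-}^q(y')<\eta a^py'$. Put $\underline y=y/\eta$ and $\overline y=\eta y'$. Using Lemma 3.2(i) for the remaining $q-1$ periods, we obtain

$$T_{\delta,-}^q(\underline y)>a^p\underline y,\qquad T_{\delta,+}^q(\overline y)<a^p\overline y.\tag{6.3}$$

By Lemma 6.1, there is $\epsilon>0$ such that (6.3) holds for the least and greatest optimal policies of every $(\tilde\delta,\tilde f)$ allowed in Proposition 6.1. If $\tilde f$ is allowed, so is $x\mapsto a^{-k}\tilde f(a^kx)$. Hence the inequalities also hold at $a^k\underline y$ and $a^k\overline y$ for every integer $k$.

The perturbed extremal policies are nondecreasing by Lemma 3.2. They are positive by the argument at the start of Section 5. So along any perturbed optimal path,

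$$a^j\underline y\le y_t\le a^k\overline y\quad\Longrightarrow\quad a^{j+p}\underline y\le y_{t+q}\le a^{k+p}\overline y.$$

Choose $j$ and $k$ so that the left side holds for $t=0,\dots,q-1$. Induction proves Proposition 6.1. □

For the corollary, take any pair $(f,\delta)$. Interpolate $f$ on a fine partition of $[1,a]$ by pieces of the form $\alpha_0+\alpha_1\sqrt x$ with $\alpha_1\ge0$. This gives a nearby continuous ladder satisfying Assumption 5.1. Its interval $I$ still contains $\delta$, by (6.2), whose derivation used only that $f$ is a continuous ladder. Proposition 5.1 supplies a locked discount factor arbitrarily near $\delta$. Proposition 6.1 then supplies a neighborhood of the new pair on which the growth rate is constant. □

### 6.3 Proof of Proposition 6.2

Consumption is positive by Lemma 5.1. Varying $x_t$ in each direction gives

$$\delta f'_+(x_t)\le(c_t/c_{t-1})^\sigma\le\delta f'_-(x_t).$$

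Since kinks are convex, $f$ is differentiable at every optimal $x_t$ with $t\ge1$, and the Euler equation holds there.

Let $y<y'$, $x\in K(y)$, and $x'\in K(y')$. Then $f(x)\le f(x')$. Equality would imply $x=x'$. The Euler equation with a common optimal continuation would then give $y-x=y'-x$, which is false. So optimal paths from different outputs remain strictly ordered at every date.

Fix $\delta$ and a rational number $p/q$, and let $P(y)=[T_-^q(y),T_+^q(y)]$. We claim that $a^py\notin P(y)$ for some $y$. The intervals $P(y)$ are pairwise disjoint, so all but countably many are single points. If the claim were false, uncountably many $y$ would therefore satisfy $T_-^q(y)=a^py$.

Consider the paths that follow $K_-$ from these outputs. They are strictly ordered, so only countably many have a switch point among $x_1,\dots,x_q$. Of the rest, two use the same techniques at dates $1,\dots,q$, since there are only countably many such lists. For these two paths $z_q=z_0$. Summing (5.4) gives $0\ge\kappa\sum_{t=1}^qd_t>0$, a contradiction. The claim follows.

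By Lemma 6.1 with $f_n=f$, the strict inequality $T_-^q(y)>a^py$ or $T_+^q(y)<a^py$ persists for nearby discount factors. Lemma 3.4 then shows that

$$\omega_-\ge p/q\ \text{ near }\delta,\qquad\text{or}\qquad\omega_+\le p/q\ \text{ near }\delta.\tag{6.4}$$

This holds for every rational $p/q$. So no rational number lies strictly between the left limit of $\omega_-$ and the right limit of $\omega_+$ at $\delta$. By (5.1), $\omega_-=\omega_+$, and this function is continuous and nondecreasing. If $\omega(\delta)=p/q$, then (6.4) and monotonicity make $\omega$ constant on one side of $\delta$.

Finally, $\beta y_t\le c_t\le y_t$, so consumption has asymptotic growth factor $a^{\omega(\delta)}$. The Euler equation gives (6.1). In particular, $\omega(\delta)\to-\infty$ as $\delta\downarrow0$, so $\omega$ is nonconstant. □
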